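# Chaos makes overfitting benign at logarithmic depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks initialized in the chaotic phase decorrelate their inputs exponentially fast and are expected to memorize without generalizing. We show that chaos lets a network of small depth interpolate noisy labels harmlessly in fixed dimension. For wide multilayer perceptrons with centered output, two slopes of the correlation map define a critical dimension $s$. If the data dimension satisfies $d>\max(2,s)$, interpolation of $n$ samples is consistent throughout an explicit window of depths proportional to $\log n$, and fails on both sides of it. If also $d>2s$, a depth in this window attains the Sobolev minimax rate with no logarithmic loss. If $d<s$, no depth works. Without chaos, consistency requires a depth much larger than $n^{2/d}$. The positive results cover tanh networks at every gain above one, and extend to networks of polynomial width trained by gradient descent.

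## 1. Research overview

**Context.** A predictor overfits *benignly* if it fits noisy labels exactly and still converges to the regression function. Bartlett et al. [1] characterized this behaviour for linear regression and posed its extension to deep networks as an open problem. We study it in fixed input dimension, with a fixed activation and fixed initialization variances.

*Focus on interpolation –* In fixed dimension, interpolation is inconsistent for Laplace and Sobolev kernels [2, 3], and for the ReLU neural tangent kernel (NTK) at any fixed depth [4]. Haas et al. [4] restore consistency by adding a narrow spike to the kernel, or a high-frequency oscillation to the activation. Both are tuned to $n$, and their rate is minimax up to $\log^2 n$. Park et al. [5] use a localized initialization of a two-layer network.

*Focus on chaos –* Mean-field theory divides initializations into an ordered and a chaotic phase [6, 7]. In the chaotic phase, distinct inputs reach the same limiting correlation and gradients grow exponentially. Xiao et al. [8] showed that, on a fixed dataset, the informative part of the NTK predictor then vanishes exponentially with depth. Such findings support initializing at criticality, where Combette et al. [9] show that the NTK retains the input correlations at infinite depth.

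*Focus on the order of limits –* The closest work is that of Radhakrishnan, Belkin and Uhler [10], who send the depth to infinity before $n$. They find kernels with a power-law singularity, and obtain consistent *classification* with an activation engineered to match the dimension. Regression degenerates in that limit. This leaves open whether an ordinary chaotic network can be consistent when depth and sample size grow together, and how few layers benign overfitting requires.

**Contribution.** We answer both questions. Let $\chi$ be the slope of the correlation map at $1$. In the chaotic phase $\chi>1$, let $a<1$ be its slope at the stable fixed point. The critical dimension is

$$
s=\frac{2\log(1/a)}{\log\chi}\ \text{ (last layer trained)},\qquad s=2+\frac{2\log(1/a)}{\log\chi}\ \text{ (all layers trained)}.
$$

Write the depth $L$ as $\chi^{L/2}=n^{\kappa+o(1)}$. Theorems 1 and 2 give the following phase diagram.

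| Regime | Interpolation of noisy labels |
|---|---|
| $\chi<1$ | inconsistent at every depth |
| $\chi=1$ | inconsistent unless $L/n^{2/d}\to\infty$ |
| $\chi>1$, $d<s$ | inconsistent at every depth |
| $\chi>1$, $d>\max(2,s)$ | consistent if $1/d<\kappa<1/s$; inconsistent if $\kappa<1/d$ or $\kappa>1/s$ |
| $\chi>1$, $d>\max(2,2s)$ | minimax optimal at an explicit $\kappa$, for each smoothness up to $d-s$ |

In this class of networks, the smallest possible order of depth is therefore $\log n$, and only chaotic networks attain it.

**Outline.**

- Section 2 defines the model.
- Section 3 derives the kernel spectrum from the correlation flow, uniformly in depth.
- Section 4 controls the kernel on a random sample.
- Section 5 proves consistency and the minimax rate.
- Section 6 proves the converse statements.
- Section 7 discusses the scope of the results.

The longer proofs are in the appendices.

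## 2. Background and preliminaries

### 2.1 Network, activation and data

**Architecture.** Inputs lie on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. The network has $L\ge1$ hidden layers of width $N$ and scalar output $z_L$:

$$
z_0=\sqrt q\,\big(\sqrt{1-\vartheta}\,W_0x+\sqrt\vartheta\,b_0\big),\qquad z_\ell=\frac{\sigma_w}{\sqrt N}W_\ell\,\phi(z_{\ell-1})+\sigma_b b_\ell .
$$

All parameters start as independent standard Gaussians. We fix $\vartheta\in(0,1)$ and $\sigma_b\geq0$. As in [7, 8], the variance starts at a fixed point $q=\sigma_w^2\mathbb E\phi(\sqrt qZ)^2+\sigma_b^2>0$, where $Z\sim\mathcal N(0,1)$.

**Activation function.** For standard Gaussians $Z,Z'$ with correlation $\rho$, the Hermite expansion gives the correlation map

$$
F(\rho)=\frac{\sigma_w^2\,\mathbb E[\phi(\sqrt qZ)\phi(\sqrt qZ')]+\sigma_b^2}{q}=\sum_{j\ge0}p_j\rho^j,\qquad p_j\ge0,\quad\sum_jp_j=1 .
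$$

We use two hypotheses, the second only for lower bounds. Both hold for tanh and sine (Appendix A).

**H1** – $\phi$ is differentiable and not a polynomial, $p_1>0$, and $\sum_j j^3p_j<\infty$.

**H2** – For some $A_0$ and all $x\ge1$, $\ \sum_{j>A_0x}jp_j\le\frac12\sum_{j>x}jp_j$.

**Dataset.** We observe $n$ i.i.d. pairs $(x_i,y_i)$ with $x_i\sim P$, $\mathbb E[y|x]=f^*(x)$, $f^*\in L^2(P)$ and $\mathrm{Var}(y|x)\le\sigma^2$. We consider two conditions on $P$.

**D1** – Every ball of radius $\delta$ has $P$-measure at most $C\delta^\alpha$.

**D2** – $P$ has a density bounded above and away from zero. This implies D1 with $\alpha=d$.

We write $\|\cdot\|_P$ and $\|\cdot\|_2$ for the $L^2$ norms of $P$ and of the uniform probability measure. Spherical harmonics of degree $r$ form a space of dimension $d_r\asymp(r+1)^{d-1}$. If $f_r$ is the component of $f$ in this space, the Sobolev norm is $\|f\|_{(\beta)}^2=\sum_r(r+1)^{2\beta}\|f_r\|_2^2$.

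### 2.2 Kernels and risk: definitions

Let $t=\langle x,x'\rangle$. At infinite width, the correlation and the NTK (in units of $q$) satisfy [11]

$$
\rho_0=\Theta_0=\vartheta+(1-\vartheta)t,\qquad \rho_{\ell+1}=F(\rho_\ell),\qquad\Theta_{\ell+1}=\rho_{\ell+1}+F'(\rho_\ell)\Theta_\ell .
$$

With $\chi=F'(1)$, this gives

$$
\Theta_L=\sum_{\ell=0}^L\rho_\ell\prod_{i=\ell}^{L-1}F'(\rho_i),\qquad \Theta_L(1)=J_L:=\sum_{\ell=0}^L\chi^\ell. \tag{1}
$$

We treat two training modes together:

- *Last layer:* $k=\rho_L$ and $\iota=0$.
- *All layers:* $k=\Theta_L/J_L$ and $\iota=1$.

In both cases $k(t)=\sum_j\nu_jt^j$ for a probability distribution $\nu$ with infinite support. Hence the Gram matrix $\mathbf K$ is invertible when no two inputs are parallel, which holds almost surely under D1. Let $H$ be the reproducing kernel Hilbert space (RKHS) of $k$. Let $T$ be its integral operator for the uniform measure, with eigenvalue $\mu_r$ in degree $r$.

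We center the network by subtracting its initial output. At infinite width, gradient descent on the square loss then converges to the minimum-norm interpolant [11, 12]

$$
\hat f=\sum_iy_iu_i,\qquad u_i=\sum_l(\mathbf K^{-1})_{il}\,k(\langle\cdot,x_l\rangle).
$$

Set $I_ng=\sum_ig(x_i)u_i$. The risk, averaged over the label noise, satisfies

$$
\mathcal R_n:=\mathbb E\big[\|\hat f-f^*\|_P^2\,\big|\,x_1,\dots,x_n\big]\le\|f^*-I_nf^*\|_P^2+\sigma^2V,\qquad V=\sum_i\|u_i\|_P^2, \tag{2}
$$

with equality if $\mathrm{Var}(y|x)\equiv\sigma^2$. *Consistency* means $\mathcal R_n\to0$ in probability.

### 2.3 Aim of this work

We seek the depth sequences $L=L_n$ that give consistency. Constants in $\lesssim$ and $\asymp$ may depend on all fixed parameters, but never on $n$, $L$ or the scale $M$ introduced below. Sums over $M$ run over $1,2,4,\dots$. In Sections 3–5 we assume H1 and $\chi>1$, and take $L$ and $n$ sufficiently large.

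## 3. Flow of correlation in the chaotic phase

The map $F$ is strictly convex on $[0,1]$. It has a unique fixed point $\rho_\star\in[0,1)$, with slope $a=F'(\rho_\star)\in(0,1)$. Define

$$
h=\chi^{-L/2},\qquad \gamma=\frac{\log(1/a)}{\log\chi},\qquad s=2\gamma+2\iota,
$$

$$
w(M)=\begin{cases}(Mh)^s\,(1+\iota L/M^2),&1\le M\le1/h,\\ (Mh)^{-2},&M>1/h.\end{cases}
$$

Inputs closer than $h$ remain correlated at depth $L$, and $w(M)$ will measure the weight of the kernel at angular scale $1/M$. On $[1,1/h]$, the function $w$ is increasing and satisfies $w(uM)\le u^sw(M)$ for all $u\ge1$.

### 3.1 Escape and relaxation

**Lemma 1.** *There is a constant $M_0$ such that, for $M\ge M_0$ and $t=e^{-1/M^2}$,*

$$
k'(t)\asymp M^2w(M),\qquad |k'(-t)|\lesssim w(1).
$$

*Proof.* Fix $\bar\rho\in(\rho_\star,1)$ with $\bar\rho\ge\max(\vartheta,|2\vartheta-1|)$. Choose $M_0$ so that $\rho_0\ge\bar\rho$ for $M\geq M_0$. The sequence $\rho_i$ decreases to $\rho_\star$. Let $m$ be the first index with $\rho_m<\bar\rho$.

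By convexity, there are constants $\chi_0>1>a_0$ such that

$$
1-\rho_{i+1}\ge\chi_0(1-\rho_i)\quad(i<m),\qquad \rho_{i+1}-\rho_\star\le a_0(\rho_i-\rho_\star)\quad(i\ge m).
$$

Thus $1-\rho_i\le\chi_0^{i-m}$ before time $m$, and $\rho_i-\rho_\star\le a_0^{i-m}$ afterwards.

As in [9], we evaluate products of susceptibilities by summing their logarithms along the flow. By H1, $\log F'$ is Lipschitz on $[0,1]$, so

$$
\sum_{i<m}\Big|\log\frac{F'(\rho_i)}{\chi}\Big|+\sum_{i\ge m}\Big|\log\frac{F'(\rho_i)}{a}\Big|\lesssim1. \tag{3}
$$

Moreover $F'(\rho_i)\le(1-\rho_{i+1})/(1-\rho_i)\le\chi$ and $1-\rho_m\asymp1$. Hence $\chi^m\asymp(1-\rho_0)^{-1}\asymp M^2$. The chain rule gives

$$
\rho_L'\asymp\chi^{m\wedge L}a^{(L-m)_+}\asymp\min(M,1/h)^2\min(1,Mh)^{2\gamma},
$$

which is the claim for $\iota=0$.

For $\iota=1$, differentiating the recursion for $\Theta_\ell$ and dividing by $\rho'_{\ell+1}=F'(\rho_\ell)\rho_\ell'$ yields

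$$
\frac{\Theta_L'}{\rho_L'}=L+1+\sum_{i<L}\Theta_i\frac{F''(\rho_i)}{F'(\rho_i)} .
$$

For $i<m$, (1) and (3) give $\Theta_i\asymp\chi^i$, and $F''(\rho_i)/F'(\rho_i)\asymp1$. For $i\ge m$, they give $0\le\Theta_i\lesssim\chi^ma^{i-m}+1$. The right-hand side is therefore of order $L+\chi^{m\wedge L}$. Dividing by $J_L\asymp h^{-2}$ proves the claim.

Finally, $k$ is a power series in $\rho_0$ with nonnegative coefficients, and $|\rho_0(-t)|\le\bar\rho$. Hence $|k'(-t)|\le k'(e^{-1/M_0^2})\lesssim w(1)$. ∎

### 3.2 From the flow to the spectrum

Appendix B converts Lemma 1 into the following estimates.

**Lemma 2.** *There are constants $B,c>0$ such that:*

*(a) $\nu\{M\le\sqrt j<2M\}\lesssim w(M)$ for all $M\ge1$.*

*(b) For $1\le M\le1/(Bh)$, the even and the odd $j$ with $M\le\sqrt j\le BM$ each have $\nu$-mass $\gtrsim w(M)$.*

*(c) $\mu_r\gtrsim h^s(r+1)^{s-d}$ whenever $r+1\le1/(Bh)$.*

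*(d) $\mu_r\lesssim\sum_Mw(M)M^{-d}e^{-cr^2/M^2}$ for all $r\ge1$.*

The kernel thus contains a spike of width $h$ and height of order one. For $d>s$, it also has a low-frequency component of size at least $h^s$. This component vanishes with depth, but $n$ samples detect it when $nh^s\gg1$. The spikes occupy negligible volume when $nh^d\ll1$. These two conditions are compatible exactly when $d>s$.

### 3.3 Critical dimension of standard activations

**Hyperbolic tangent.** Take $\sigma_b=0$ and any $\sigma_w>1$. A positive $q$ exists by the intermediate value theorem. Only odd $p_j$ are nonzero, so $\rho_\star=0$, $a=p_1$ and $\chi\ge a+3(1-a)>1$.

Put $Y=|Z|$ and $\psi=\tanh(\sqrt qY)$, so that $a=(\mathbb E[Y\psi])^2/\mathbb E\psi^2$. As a function of $Y$, $\psi$ increases and $\psi/Y$ decreases. Chebyshev's association inequality, with and without the weight $Y$, gives

$$
\mathbb E\psi^2\;\mathbb EY\le\mathbb E\psi\;\mathbb E[Y\psi],\qquad\mathbb E\psi\;\mathbb EY\le\mathbb E[Y\psi].
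$$

Hence $a\ge(\mathbb EY)^2=2/\pi$, and $a\chi\ge a(3-2a)>1$. So $\gamma<1$. At every gain, $s<2$ for last-layer training and $s<4$ for full training.

**Sine.** With $\sigma_b=0$, we have $F(\rho)=\sinh(q\rho)/\sinh q$. Thus $a=q/\sinh q$ and $\chi=q\coth q$. Here $\gamma\to1/2$ as $q\to0$, while $\gamma\to\infty$ as $q\to\infty$.

## 4. Control of the kernel on a random sample

In this section, D1 holds with $\alpha>2$, and $h=n^{-\kappa+o(1)}$ with $\kappa>1/\alpha$. In particular $nh^\alpha\to0$. Let $\mu_j^P$ be the eigenvalues of $k$ on $L^2(P)$, with multiplicity, and define

$$
D=\sum_j\min(1,n\mu_j^P)^2 .
$$

Both lemmas below are proved in Appendix C.

**Lemma 3 (sampling inequality).** *We have $D/n\to0$. Moreover, with probability $1-O(n^{-2})$,*

$$
n\|f\|_P^2\lesssim\sum_{i<n}f(x_i)^2+\|f\|_H^2\qquad\text{for all }f\in H. \tag{4}
$$

The spike cannot simply be replaced by a ridge penalty. In the shallow part of the window, many pairs of inputs are closer than $h$, and smoothness makes $\mathbf K$ nearly singular. We measure this effect by

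$$
\delta(x,x')=\min_\pm|x\pm x'|,\qquad\Omega_i=\prod_{l\ne i}\max\Big(1,\frac{h^2}{\delta(x_i,x_l)^2}\Big).
$$

**Lemma 4 (diagonal lower bound).** *Uniformly in $x_i$,*

$$
\mathbb E[\Omega_i\,|\,x_i]\lesssim1,\qquad \mathbb E[\Omega_i\mathbf 1_{\Omega_i>1}\,|\,x_i]\lesssim nh^\alpha. \tag{5}
$$

*With probability tending to one, $\max_i\Omega_i\le n^2$ and*

$$
\mathbf K\succeq c\,\mathrm{diag}(1/\Omega_1,\dots,1/\Omega_n). \tag{6}
$$

Let $\mathcal E$ be the event that these last two bounds hold and that (4) holds for every subset of $n-1$ inputs. It depends only on the inputs, is invariant under their permutations, and has probability tending to one.

## 5. Benign overfitting at logarithmic depth

### 5.1 Variance and bias

We keep the assumptions of Section 4.

**Variance.** Let $H_0\subset H$ consist of the functions vanishing at $x_1,\dots,x_{n-1}$, and let $k_0$ be its reproducing kernel. Then

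$$
u_n=\frac{k_0(\cdot,x_n)}{k_0(x_n,x_n)},\qquad\|u_n\|_H^2=\frac1{k_0(x_n,x_n)}=(\mathbf K^{-1})_{nn}.
$$

On $\mathcal E$, the last quantity is $\lesssim\Omega_n$. We distinguish two cases.

- *Crowded input, $\Omega_n>1$ –* By (4), $\|u_n\|_P^2\lesssim\Omega_n/n$. By (5), this case contributes $\lesssim h^\alpha$ in expectation.
- *Isolated input, $\Omega_n=1$ –* Here $\|u_n\|_P^2\lesssim\|k_0(\cdot,x_n)\|_P^2$. The average of the right-hand side over $x_n$ is the sum of the squared eigenvalues of $k_0$ on $L^2(P)$. These are the eigenvalues of the form $\|f\|_P^2$ on $H_0$. By (4) and the min–max principle, the $j$-th is $\lesssim\min(\mu_j^P,1/n)$.

By symmetry,

$$
\mathbb E[V\mathbf 1_{\mathcal E}]\lesssim nh^\alpha+D/n. \tag{7}
$$

**Stability.** For $g\in L^2(P)$, (6) gives $\|I_ng\|_H^2\lesssim\sum_i\Omega_ig(x_i)^2$. Applying (4) to $I_ng$ and then (5), we obtain

$$
\mathbb E\big[\|I_ng\|_P^2\mathbf 1_{\mathcal E}\big]\lesssim\|g\|_P^2. \tag{8}
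$$

**Bias.** Let $g\in H$ be a polynomial and $e=g-I_ng$. The function $e$ vanishes on the sample and is orthogonal to $I_ng$ in $H$. On $\mathcal E$,

$$
n\|e\|_P^2\lesssim\|e\|_H^2=\langle e,g\rangle_H=\langle e,T^{-1}g\rangle_2 .
$$

This gives two bounds, the second being the classical Aubin–Nitsche duality estimate:

$$
\|e\|_P^2\lesssim\frac{\|g\|_H^2}{n},\qquad\text{and under D2,}\qquad\|e\|_P\lesssim\frac{\|T^{-1}g\|_2}{n}. \tag{9}
$$

### 5.2 Consistency and the minimax rate

**Theorem 1.** *Assume H1 and $\chi>1$, and let $L\log\chi/(2\log n)\to\kappa$.*

*(i) If D1 holds with $\alpha>\max(2,s)$ and $1/\alpha<\kappa<1/s$, then $\hat f$ is consistent for every $f^*\in L^2(P)$.*

*(ii) Suppose that D2 holds, $d>\max(2,2s)$, $1/d<\kappa<1/s$ and $0<\beta\le d-s$. With $r_*=(nh^s)^{1/(d-s)}$,*

$$
\sup_{\|f^*\|_{(\beta)}\le1}\mathbb E[\mathcal R_n\mathbf 1_{\mathcal E}]\lesssim r_*^{-2\beta}+\frac{r_*^d}{n}.
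$$

*In particular,*

$$
\boxed{\;L=\Big\lceil\frac{2(2\beta+s)}{s(2\beta+d)}\,\frac{\log n}{\log\chi}\Big\rceil\quad\Longrightarrow\quad\mathcal R_n=O_{\mathbb P}\big(n^{-2\beta/(2\beta+d)}\big).\;}
$$

This is the minimax rate of nonparametric regression [13].

*Proof.* (i) The variance tends to zero by (7) and Lemma 3. For a fixed polynomial $g$, Lemma 2(c) gives $\|g\|_H^2\le C_gh^{-s}=o(n)$. By (8) and (9),

$$
\limsup_n\mathbb E\big[\|f^*-I_nf^*\|_P^2\mathbf 1_{\mathcal E}\big]\lesssim\|f^*-g\|_P^2 .
$$

Polynomials are dense in $L^2(P)$, so the left-hand side is zero.

(ii) The cutoff $r_*$ grows as a power of $n$, and $r_*h=(nh^d)^{1/(d-s)}\to0$. Let $g$ be the part of $f^*$ with degrees $r+1\le r_*$, so that $\|f^*-g\|_2\le r_*^{-\beta}$. For these degrees, Lemma 2(c) gives

$$
\frac1{\mu_r}\lesssim n\Big(\frac{r+1}{r_*}\Big)^{d-s}\le n\Big(\frac{r+1}{r_*}\Big)^{\beta}.
$$

Hence $\|T^{-1}g\|_2\lesssim nr_*^{-\beta}$. By (8) and (9), the expected squared bias on $\mathcal E$ is $\lesssim r_*^{-2\beta}$.

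For the variance, D2 and the min–max principle give $D\lesssim r_*^d+n^2\sum_{r>r_*}d_r\mu_r^2$. By Lemma 2(d) and Minkowski's inequality,

$$
\Big(\sum_{r>r_*}d_r\mu_r^2\Big)^{1/2}\lesssim\sum_Mw(M)M^{-d/2}e^{-c'r_*^2/M^2}\lesssim w(r_*)\,r_*^{-d/2}.
$$

The last step uses $w(M)\le w(r_*)$ below $r_*$. Above $r_*$, it uses $w(M)\le(M/r_*)^sw(r_*)$ and $d>2s$.

Since $r_*^2\gg L$, we have $w(r_*)\asymp(r_*h)^s=r_*^d/n$. Therefore $D\lesssim r_*^d$. Finally, $nh^d\le(nh^d)^{s/(d-s)}=r_*^d/n$, and (7) completes the bound. The boxed depth gives $r_*\asymp n^{1/(2\beta+d)}$, and its $\kappa$ lies in $(1/d,1/s)$. ∎

### 5.3 Finite width and finite training time

At logarithmic depth, estimates that lose a constant factor per layer cost only a power of $n$. Appendix E uses this to prove the following statement.

**Proposition 1.** *In the setting of Theorem 1, suppose that $\phi$ and its first three derivatives are bounded, and fix $A>0$. One can choose the width, an output multiplier, the inverse step size and the number of steps, all polynomial in $n$, so that the following holds with probability tending to one. Gradient descent on the centered network fits every label within $n^{-A}$, and its output is within $n^{-A}$ of $\hat f$ in $L^2(P)$.*

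## 6. The need for chaos and for the depth window

**Theorem 2.** *Assume H1, H2, D2 and $\mathrm{Var}(y|x)\equiv\sigma^2>0$.*

*(i) For any $\chi$ and any $C_0$, there is $c>0$ such that $J_L\le C_0n^{2/d}$ implies $\mathbb P(\mathcal R_n\ge c)\ge1/2$, whatever the target.*

*(ii) Let $\chi>1$ and $f^*(x)=\langle x,e\rangle$ with $|e|=1$. Suppose that $d>s$ and $nLh^s\to0$, or that $d<s$ and $nh^d\to0$. Then $\mathcal R_n\gtrsim1$ almost surely for large $n$.*

**Insufficient depth.** Part (i) is proved in Appendix D. Lower bounds for a fixed Sobolev kernel do not apply, because our kernels change with $n$ and can be infinitely smooth.

**Excessive depth.** We prove (ii) using an inequality of Vybíral [14]. For unit vectors $\varphi_1,\dots,\varphi_n$, the matrix $\sum_ic_i\varphi_i\varphi_i^\top$ has rank at most $n$ and trace $\sum_ic_i$. Its Frobenius norm therefore satisfies

$$
\sum_{i,l}c_ic_l\langle\varphi_i,\varphi_l\rangle^2\ge\frac1n\Big(\sum_ic_i\Big)^2 .
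$$

Taking tensor powers of the inputs, every even power of $t$ has Gram matrix $\succeq\mathbf 1\mathbf 1^\top/n$.

Let $v=(f^*(x_i))_i$. The Gram matrix of $t$ dominates $vv^\top$. By Schur's product theorem, every odd power of $t$ has Gram matrix $\succeq vv^\top/n$. Odd powers have $\nu$-mass $\gtrsim1$ by Lemma 2(b), so $v^\top\mathbf K^{-1}v\lesssim n$. Thus

$$
\langle I_nf^*,f^*\rangle_2=\mu_1\,v^\top\mathbf K^{-1}v\lesssim n\mu_1 .
$$

Lemma 2(d) gives $\mu_1\lesssim Lh^s$ if $d>s$, and $\mu_1\lesssim h^d$ if $d<s$. In both cases $n\mu_1\to0$. Since $\|f^*\|_2^2=1/(d+1)$, the bias stays bounded below. ∎

**The phase diagram.** The quantity $J_L$ is bounded if $\chi<1$, equals $L+1$ if $\chi=1$, and is of order $h^{-2}$ if $\chi>1$. Part (i) therefore gives the first two rows of the table and the case $\kappa<1/d$. Part (ii) gives the case $\kappa>1/s$. If $d<s$, every depth sequence has a subsequence on which $nh^d$ is bounded below or tends to zero, so one of the two parts applies.

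## 7. Discussion

**Summary.** Two exponential rates compete in a chaotic network. Nearby inputs separate at rate $\chi$, which confines the fitted noise to small neighbourhoods of the samples. Correlations then relax at rate $a$, which weakens the signal. Above the critical dimension, the noise is confined before the signal becomes undetectable.

**Consequences for common initializations.** By Section 3.3, a tanh network with zero hidden biases and any gain above one has a benign window under D2. Full training is consistent for $d\ge4$ and attains the minimax rate for $d\geq8$. For last-layer training, $d\ge3$ and $d\ge4$ suffice.

The hidden layers of SIREN correspond to $\sigma_w^2=2$ and $\sigma_b=0$ [9]. There $q\approx0.797$, and $s\approx3.12$ for full training.

For labels $\pm1$, Theorem 1(i) also makes $\mathrm{sign}\,\hat f$ Bayes consistent. The matching of activation and dimension in [10] is thus replaced by an inequality.

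**The role of centering.** An initial output $g_0$ adds $g_0-I_ng_0$ to the predictor. By (8), consistency survives whenever $\mathbb E\|g_0\|_P^2\to0$. This includes the multiplier $J_L^{-1/2}$ that normalizes the NTK.

An uncentered output of order one is harmful. Apply Lemma 4 to $\rho_L$, with a test point added to the sample. It shows that every linear prediction of $g_0$ at that point has mean squared error of order at least one.

**Limitations and perspectives.** The results concern the kernel regime and a positive stationary variance, so they exclude the vanishing-variance critical point. We do not fully resolve the boundaries $d=s$, $\kappa=1/d$ and $\kappa=1/s$, nor last-layer training with $s<d\le2$. The optimal rate is proved for $d>2s$ and $\beta\le d-s$. The polynomials in Proposition 1 are not optimized, and the minimal width remains open.

## Appendix A. Hypotheses on the activation

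For odd $j$, the normalized Hermite coefficient of $\sin(uZ)$ is $(-1)^{(j-1)/2}u^je^{-u^2/2}/\sqrt{j!}$. For sine, this gives $p_j\propto q^j/j!$ at odd $j$.

For tanh, the identity $\tanh x=\int_0^\infty\sin(\omega x)/\sinh(\pi\omega/2)\,d\omega$ gives

$$
\sqrt{p_j}\propto\int_0^\infty\frac{u^je^{-u^2/2}}{\sqrt{j!}}\,\frac{du}{\sinh(\pi u/(2\sqrt q))}\qquad(j\text{ odd}).
$$

The first factor peaks at $u=\sqrt j$ with height $\asymp j^{-1/4}$. Its logarithm has second derivative at most $-1$ everywhere, and at least $-2$ for $u\ge\sqrt j$. The range $u\le1$ contributes $O(1/\sqrt{j!})$. Hence $p_j\asymp j^{-1/2}e^{-\pi\sqrt{j/q}}$.

Both sequences satisfy H1 and H2. The bias contributes only to $p_0$.

## Appendix B. Kernel spectrum: proof of Lemma 2

Parts (a) and (b) follow a standard Tauberian scheme [15], applied uniformly in $L$. For $\iota=0$, they are close to known lower-deviation estimates for branching processes [16].

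**Upper bound on the coefficients.** For $t=e^{-1/M^2}$, we have $tk'(t)=\sum_jj\nu_je^{-j/M^2}$. Lemma 1 gives (a) for $M\ge M_0$. Monotonicity of $k'$ on $[0,1]$ extends it to $M\geq1$.

**Lower bound on the coefficients.** For a large constant $M_1$ and $M_1\le M\le1/h$, Lemma 1 gives $|k'(-t)|\le k'(t)/2$. Taking $k'(t)\pm k'(-t)$, each parity class satisfies

$$
\sum_j\nu_j\frac j{M^2}e^{-j/M^2}\gtrsim w(M).
$$

By (a), the terms with $\sqrt j<M/A$ contribute $\lesssim w(M)/A^2$. Those with $\sqrt j>AM$ contribute $\lesssim w(M)\sum_{u=A,2A,4A,\dots}u^{s+2}e^{-u^2}$. For a large constant $A\ge M_1$, the remaining terms therefore have $\nu$-mass $\gtrsim w(M)$. Applying this at scale $AM$ proves (b) with $B=A^2$.

**Eigenvalues.** We have $\mu_r=\sum_j\nu_j\lambda_{j,r}$, where $\lambda_{j,r}$ is the degree-$r$ eigenvalue of $t^j$. It vanishes unless $j-r$ is even and nonnegative. In that case, the Funk–Hecke formula gives [17]

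$$
\lambda_{j,r}=\frac{\Gamma(\frac{d+1}2)\,j!}{2^j\,(\frac{j-r}2)!\;\Gamma(\frac{j+r+d+1}2)}\asymp(j+1)^{-\frac{d-1}2}\,2^{-j}\binom j{\frac{j+r}2}. \tag{10}
$$

For $j\geq1$, standard binomial estimates give $\lambda_{j,r}\lesssim j^{-d/2}e^{-cr^2/j}$. They also give $\lambda_{j,r}\gtrsim j^{-d/2}$ when $r^2\le j$ and the parities agree. The upper bound and (a) prove (d). The lower bound and (b), with $M=r+1$, prove (c). ∎

## Appendix C. Random samples

We use two facts from [18].

- A function in the RKHS of $k_a+k_b$ splits as $f_a+f_b$ with $\|f\|^2=\|f_a\|_a^2+\|f_b\|_b^2$.
- A product $f_af_b$ has norm at most $\|f_a\|_a\|f_b\|_b$ in the RKHS of $k_ak_b$.

We also use $|\langle x,x'\rangle|\le e^{-\delta(x,x')^2/2}$.

### C.1 Proof of Lemma 3

Fix $\kappa'\in(1/\alpha,\kappa)$ and put $M=n^{\kappa'}$. Split $k=k_a+k_b$ into the powers $j<M^2$ and $j\ge M^2$. By Lemma 2(a) and D1, for some $\epsilon\in(0,1)$,

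$$
\nu\{1\le j<M^2\}\lesssim L(Mh)^s\le n^{-\epsilon},\qquad\sup_x\int|k_b(x,\cdot)|\,dP\lesssim M^{-\alpha}\le n^{-1-\epsilon}. \tag{11}
$$

**Bound on $D$.** On $L^2(P)$, the operator of $k_a$ is a rank-one operator plus a positive operator of trace $\lesssim n^{-\epsilon}$. The operator of $k_b$ has squared Hilbert–Schmidt norm $\lesssim n^{-1-\epsilon}$. Weyl's inequality $\mu_{2j-1}^P(k)\le\mu_j^P(k_a)+\mu_j^P(k_b)$ gives $D\lesssim1+n^{1-\epsilon}$.

**Low powers.** The RKHS of $k_a$ has dimension $n^{O(1)}$. Each of its elements $f$ is a constant plus a function bounded by $Cn^{-\epsilon/2}\|f\|_a$. Therefore

$$
\|f\|_\infty^2\lesssim\|f\|_P^2+n^{-\epsilon}\|f\|_a^2\lesssim n^{-\epsilon}Q(f),\qquad Q(f):=(n-1)\|f\|_P^2+\|f\|_a^2 .
$$

Consider the independent quadratic forms $f(x_i)^2+\|f\|_a^2/(n-1)$, for $i<n$. Their sum has mean $Q$, and each is at most $\varepsilon Q$ with $\varepsilon\lesssim n^{-\epsilon}$. By the matrix Chernoff inequality [19], the sum dominates $Q/2$ except with probability at most the dimension times $e^{-1/(8\varepsilon)}$. This probability is $O(n^{-2})$.

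**High powers.** By (11) and Schur's test, $n\|f_b\|_P^2\lesssim\|f_b\|_b^2$.

Given $x_i$, the row sum $\sum_{l\ne i}|k_b(x_i,x_l)|$ has independent terms in $[0,1]$ and mean at most $Cn^{-\epsilon}$. It exceeds $A$ with probability at most $(eCn^{-\epsilon}/A)^A$. For a large constant $A$, all row sums are at most $A$ with probability $1-O(n^{-2})$. Then $\sum_if_b(x_i)^2\le(1+A)\|f_b\|_b^2$.

On these events,

$$
n\|f\|_P^2\lesssim\sum_{i<n}f_a(x_i)^2+\|f\|_H^2\lesssim\sum_{i<n}f(x_i)^2+\|f\|_H^2 .\qquad∎
$$

### C.2 Proof of Lemma 4

**Moments.** Since $\alpha>2$, each factor of $\Omega_i$ has conditional mean at most

$$
1+C\int_1^\infty(h/\sqrt u)^\alpha\,du\le1+C'h^\alpha .
$$

The factors are independent given $x_i$, so $\mathbb E[\Omega_i-1|x_i]\lesssim nh^\alpha$. Also $\mathbb P(\Omega_i>1|x_i)\lesssim nh^\alpha$. This proves (5). By Markov's inequality, $\max_i\Omega_i\le n^2$ with probability $1-O(1/n)$.

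**Clusters.** Join two inputs when $\delta\le h\log n$. A union bound over trees shows that some component has more than $m_0$ points with probability at most $C_{m_0}n\,(nh^\alpha\log^\alpha n)^{m_0}$. This tends to zero for a large constant $m_0$. We work on the event that all components have at most $m_0$ points and $\max_i\Omega_i\le n^2$.

By Lemma 2(b), the powers $j\ge(Bh)^{-2}$ have $\nu$-mass $\gtrsim1$. It suffices to prove (6), uniformly in such $j$, for the Gram matrix $\mathbf G$ of $t^j$.

**Inside a cluster.** Put $j'=\lfloor j/m_0\rfloor$ and fix a point $x_i$. For each other point $x_l$ of its cluster, the RKHS of $t^{j'}$ contains a function equal to $1$ at $x_i$ and $0$ at $x_l$, with squared norm

$$
\frac1{1-\langle x_i,x_l\rangle^{2j'}}\le1+\frac1{j'\delta(x_i,x_l)^2}\lesssim\max\Big(1,\frac{h^2}{\delta(x_i,x_l)^2}\Big).
$$

Multiply these functions together, and complete the degree to $j$ with a power of $\langle\cdot,x_i\rangle$. The result has squared norm $\lesssim\Omega_i$ in the RKHS of $t^j$. It equals $1$ at $x_i$ and vanishes on the rest of the cluster.

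For $v$ supported on the cluster, the reproducing property and Cauchy–Schwarz give $v_i^2\lesssim\Omega_i\,v^\top\mathbf Gv$. Summing over at most $m_0$ indices proves (6) for the block-diagonal part of $\mathbf G$.

**Between clusters.** The remaining entries form a matrix of norm at most $ne^{-c\log^2n}=o(n^{-2})$. This is absorbed because $1/\Omega_i\ge n^{-2}$. ∎

## Appendix D. Insufficient depth: proof of Theorem 2(i)

In this appendix $\chi>0$ and $L\geq1$ are arbitrary.

### D.1 Regularity of the tail of $\nu$

We show that there is $C_1$ such that, for every $\epsilon>0$ and some $A=A(\epsilon)$,

$$
\nu\{j>AJ\}\le\epsilon\,\nu\{j>J\}\qquad\text{for all }J\ge C_1J_L. \tag{12}
$$

**Branching representation.** Run a Galton–Watson process with offspring law $(p_j)$ for $L$ generations. Keep each final individual with probability $1-\vartheta$. The resulting count $S$ has generating function $\rho_L$; see [20].

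By (1), $\Theta_L/J_L$ is a mixture of the functions $\rho_\ell\prod_{i=\ell}^{L-1}(F'(\rho_i)/\chi)$. Each describes the same process with a marked line, as in [21]. During the first $L-\ell$ generations, the marked individual reproduces with law $(jp_j/\chi)$ and passes the mark to one child. Since (12) is preserved by mixtures, we consider one such process.

**Offspring tails.** H2 says that the tail of $(jp_j/\chi)$ at least halves when its argument is multiplied by $A_0$. The same holds for $(p_j)$, because

$$
\sum_{j>A_0x}p_j\le\frac1{A_0x}\sum_{x<j\le A_0x}jp_j\le\sum_{x<j\le A_0x}p_j .
$$

Thus, for a variable $\xi$ with either law,

$$
\epsilon(A'):=\sup_{x\ge\min(1,\chi)}\frac{\mathbb P(\xi>A'x)}{\mathbb P(\xi>x)}\longrightarrow0\qquad(A'\to\infty).
$$

**Stopping argument.** We use a first-passage argument of Hoffmann-Jørgensen type. Reveal the offspring numbers one at a time, generation by generation, and then the final coin flips. Let $X_i$ be the conditional mean of $S$ after $i$ steps. Then $X_0\lesssim J_L$. A reproduction changes $X$ by $\omega(\xi-\mathbb E\xi)$, with a predictable weight $0<\omega\le J_L$. A coin flip changes it by at most $1$.

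An unmarked individual with $g$ generations left contributes mean $(1-\vartheta)\chi^g$ and variance $\lesssim\chi^gJ_L$. By H1, the marked line contributes variance $\lesssim\sum_{g\le L}\chi^gJ_L=J_L^2$. Hence the conditional variance of $S$ is always $\lesssim J_LX_i+J_L^2$.

Let $\tau$ be the first time that $X_i>2J$. Take $C_1$ large enough that $X_0\le J$ and $\omega\,\mathbb E\xi\le J$, and that Chebyshev's inequality at time $\tau$ gives

$$
\mathbb P(S>J)\ge\tfrac12\,\mathbb P(\tau<\infty).
$$

A reproduction causes the first crossing exactly when $\xi>x:=\mathbb E\xi+(2J-X_{i-1})/\omega$, and $\omega x\le3J$. Conditionally on a crossing, therefore, $X_\tau\le(2+3A')J$ except with probability $\epsilon(A')$. For $A\ge2$, the event $S>AJ$ forces a crossing. Markov's inequality at time $\tau$ gives

$$
\mathbb P(S>AJ)\le\Big(\epsilon(A')+\frac{2+3A'}A\Big)\mathbb P(\tau<\infty).
$$

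Choosing $A'$ and then $A$ proves (12).

### D.2 Decay of the spectrum

Take an integer $R\asymp n^{1/d}$ with $R^2\ge C_1J_L$ and $R^d\geq B_1n$, where the constant $B_1$ is fixed below. Put $\bar\mu=\max(\mu_R,\mu_{R+1})$. We claim that, for every $\epsilon>0$, some constant $B_2\ge2$ satisfies

$$
\sum_{r>B_2R}d_r\mu_r\le\epsilon R^d\bar\mu. \tag{13}
$$

*Large powers.* By (10) and (12), with $A_1=A(1/2)$,

$$
R^d\bar\mu\gtrsim\nu\{4R^2<j\le4A_1R^2\}\ge\tfrac12\,\nu\{j>4R^2\}.
$$

Since $\sum_rd_r\lambda_{j,r}=1$, the powers $j>AR^2$ contribute at most $\nu\{j>AR^2\}$ to (13). By (12), this is at most $\epsilon R^d\bar\mu/2$ for a large constant $A$.

*Small powers.* Formula (10) gives

$$
\frac{\lambda_{j,r+2}}{\lambda_{j,r}}=\frac{j-r}{j+r+d+1}\le e^{-r/j}. \tag{14}
$$

The powers $j\le AR^2$ therefore contribute at most $2\bar\mu\sum_{r>B_2R}d_re^{-(r-R-1)/(2AR)}$. For large $B_2$, this is at most $\epsilon R^d\bar\mu/2$, which proves (13).

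### D.3 Lower bound on the variance

The trace identity used below is the conservation law of [22]. Split $\mathbf K=\mathbf K_{\rm lo}+\mathbf K_{\rm hi}$ at harmonic degree $B_2R$.

By (14), $\mu_r\ge\bar\mu$ for all $r\le R+1$ of one parity. These harmonics span a space of dimension $D_1\asymp R^d$. Write the Gram matrix of its projection kernel as $D_1(\mathbf I+\Delta)$. The matrix $\Delta$ has zero diagonal, and D2 gives $\mathbb E\|\Delta\|_F^2\lesssim n^2/D_1$. For large $B_1$, we thus have $\|\Delta\|_F^2\le n/16$ with probability at least $1/2$.

On this event, let $\Pi$ project onto the eigenvalues of $\Delta$ below $-1/2$. Its rank is at most $n/4$, and

$$
\mathbf K':=\mathbf K+\bar\mu D_1\Pi\succeq\tfrac12\bar\mu D_1\mathbf I .
$$

The matrix $\mathbf K_{\rm hi}^{1/2}(\mathbf K^{-1}-\mathbf K'^{-1})\mathbf K_{\rm hi}^{1/2}$ lies between $0$ and $\mathbf I$, and has rank at most $n/4$. Using (13) with small $\epsilon$,

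$$
\mathrm{tr}(\mathbf K^{-1}\mathbf K_{\rm hi})\le\frac n4+\frac{2n\,\epsilon R^d}{D_1}\le\frac n2 .
$$

Let $e_1,\dots,e_{D_2}$ be orthonormal harmonics spanning the degrees at most $B_2R$. Then $D_2\lesssim n$ and $\sum_je_j(x)^2=D_2$. By the definition of $u_i$ and Cauchy–Schwarz,

$$
\frac n2\le\mathrm{tr}(\mathbf K^{-1}\mathbf K_{\rm lo})=\sum_{i,j}e_j(x_i)\langle u_i,e_j\rangle_2\le\sqrt{nD_2}\,\Big(\sum_i\|u_i\|_2^2\Big)^{1/2}.
$$

Under D2, this gives $V\gtrsim1$. Equality in (2) finishes the proof. ∎

## Appendix E. Finite networks: proof of Proposition 1

We make the arguments of [11, 23] quantitative, using $C^L=n^{O(1)}$.

**Kernel at initialization.** Fix two inputs $x,x'$. Let $\hat\Sigma_\ell$ be the $2\times2$ covariance of a neuron in layer $\ell$, conditional on the earlier layers.

By Gaussian integration by parts, the expectations of $\phi(u)\phi(v)$ and $\phi'(u)\phi'(v)$ are Lipschitz functions of the covariance of $(u,v)$. Each layer adds a sampling error of variance $O(1/N)$. Hence $\hat\Sigma_\ell$ is within $C^\ell/\sqrt N$ of its limit in root mean square.

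Let $\hat\Theta_\ell=\partial_\theta z_\ell(x)\,\partial_\theta z_\ell(x')^\top$ and $D_x=\mathrm{diag}\,\phi'(z_\ell(x))$. Then $\hat\Theta_0=q\rho_0\mathbf I$ and

$$
\hat\Theta_{\ell+1}=\hat\Sigma_{\ell+1}(x,x')\,\mathbf I+\frac{\sigma_w^2}NW_{\ell+1}D_x\hat\Theta_\ell D_{x'}W_{\ell+1}^\top .
$$

The matrix $W_{\ell+1}$ is independent of the middle factor, so $\mathbb E\|\hat\Theta_\ell\|_{\rm op}^2\le C^{\ell+1}$. A diagonal entry of the last term has conditional mean $\sigma_w^2\,\mathrm{tr}(D_x\hat\Theta_\ell D_{x'})/N$ and conditional variance $\lesssim\|\hat\Theta_\ell\|_{\rm op}^2/N$. By induction, every diagonal entry of $\hat\Theta_\ell$ is within $C^\ell/\sqrt N$ of $q\Theta_\ell$ in root mean square.

In both training modes, the normalized empirical kernel $\hat k$ therefore satisfies

$$
\sup_{x,x'}\mathbb E(\hat k-k)^2\le n^{O(1)}/N .
$$

With probability tending to one, $\|\mathbf K^{-1}\|\lesssim n^2$ by Lemma 4, and $|y|\le n$. Take $N$ to be a large power of $n$ and apply Markov's inequality and the resolvent identity. With probability tending to one, the empirical Gram matrix has inverse of norm $\lesssim n^2$, and its interpolant $\tilde f$ satisfies $\|\tilde f-\hat f\|_P\le n^{-A}/3$.

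**Training.** With probability tending to one, $\|W_\ell\|\le3\sqrt N$ for all $\ell\geq1$. Differentiate the layer recursion twice and use $\|v\odot v\|\le\|v\|^2$. This bounds the first two parameter derivatives of $z_L$ by $C^L$, uniformly over inputs and over the unit ball around the initialization $\theta_0$.

Consider the model

$$
g_\theta=\Lambda\,\big[z_L(\theta_0+\theta/\Lambda)-z_L(\theta_0)\big].
$$

Gradient descent on $\theta$ from zero is gradient descent on the centered network with multiplier $\Lambda$, with the step size divided by $\Lambda^2$.

For the linearized model $\langle\nabla z_L(\theta_0),\theta\rangle$, choose a step size $n^{-O(1)}$ below the inverse norm of its Gram matrix. The update map is then nonexpansive, and the iterates stay in a ball of radius $n^{O(1)}$. After $n^{O(1)}$ steps, the output is uniformly within $n^{-A}/3$ of $\tilde f$. None of these bounds depends on $\Lambda$.

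On the ball of twice that radius, the two models differ by at most $n^{O(1)}/\Lambda$, both in their outputs and in their update maps. By induction, their iterates differ by at most $i\,n^{O(1)}/\Lambda$ after $i$ steps. Taking $\Lambda$ to be a sufficiently large power of $n$ makes the final outputs uniformly $n^{-A}/3$-close. Since $\tilde f$ interpolates the labels, both claims follow. ∎
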